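# Limit Points of a Trust-Region Algorithm with a Nonmonotonic Penalty Parameter: Sharp Conditions for First-Order and Second-Order Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Alem showed that his trust-region algorithm for equality constrained optimization, in which the penalty parameter may decrease, has a second-order limit point when its iterates are bounded. We study the remaining limit points and determine how far the parameter may be lowered. We keep his smoothness, boundedness, and full-rank assumptions, and his requirement that an accepted step does not reduce the radius.

Let $d$ be the dimension of the feasible set. For bounded iterates, we prove that every limit point is a first-order point if $d\le3$ or if the data are of class $C^{d-1,1}$. Every limit point is a second-order point if the data are analytic or semialgebraic. For each $d\ge4$ and $\alpha\in(0,1)$, however, the nonmonotonic scheme has a nonstationary limit point on some $C^{d-1,\alpha}$ problem. On a $C^\infty$ problem, a strict saddle can be a limit point, even when the parameter is monotonic and good steps enlarge the radius.

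We also consider resetting the parameter, after its $j$-th increase, to at most $\mu_j$, where $\{\mu_j\}$ is a prescribed nondecreasing sequence. All limit points of bounded runs on analytic problems are second-order points if and only if $\mu_j\to\infty$. The first-order residual tends to zero on all problems satisfying the assumptions if and only if $\sum1/\mu_j<\infty$.

**Key Words:** Equality constrained optimization, trust-region methods, nonmonotonic penalty parameter, second-order point, Sard's theorem, Łojasiewicz inequality.

## 1 Introduction

We consider the problem

$$\text{(EQ)}\qquad \min f(x)\quad\text{s.t.}\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, $m\ge1$, and $d=n-m\ge1$. The $n\times m$ matrix $\nabla h$ has full column rank in the region of interest. Let $\ell(x,\lambda)=f(x)+\lambda^Th(x)$, and define

$$\lambda(x)=-(\nabla h^T\nabla h)^{-1}\nabla h^T\nabla f,\qquad g(x)=\nabla_x\ell(x,\lambda(x)),\qquad B(x)=\nabla_x^2\ell(x,\lambda(x)).$$

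Let the columns of $Z(x)$ be an orthonormal basis of the null space of $\nabla h(x)^T$. We measure optimality by

$$\chi(x)=\|g(x)\|+\|h(x)\|,\qquad \nu(x)=\max\{0,-\lambda_{\min}(Z^TBZ)\}.$$

Both functions are continuous and independent of the choice of $Z$. A point is a *first-order point* if $\chi=0$, a *second-order point* if $\chi=\nu=0$, and a *strict saddle* if $\chi=0<\nu$.

El-Alem (Refs. 1-2) analyzed a trust-region algorithm for (EQ) whose penalty parameter can go down as well as up. He proved that a bounded sequence of iterates has at least one second-order limit point. This leaves two questions. Can the algorithm keep returning to points that are not second-order points, or not even stationary? How much freedom to lower the parameter is compatible with convergence?

We answer both without changing the steps or the acceptance test. Besides El-Alem's scheme, we study the *reset rule*, which lowers the parameter to a floor $\mu_j$ after its $j$-th increase. Under the assumptions of Section 3, the results are as follows.

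1. **Second-order convergence.** Use El-Alem's scheme, or any floors $\mu_j\to\infty$. If the data are analytic or semialgebraic and the iterates are bounded, every limit point is a second-order point (Theorem 4.3). With bounded floors, the reset rule can cycle on a polynomial problem (Theorem 5.1).

2. **A dimension threshold.** For the same rules and bounded iterates, every limit point is a first-order point if $d\le3$ or if the data are $C^{d-1,1}$ (Theorem 4.2). For El-Alem's scheme with memory at least two, this fails in $C^{d-1,\alpha}$ for every $d\ge4$ and $\alpha\in(0,1)$ (Theorem 5.2).

3. **A summability threshold.** The reset rule gives $\chi(x_k)\to0$ on all problems if and only if $\sum1/\mu_j<\infty$ (Theorems 4.2 and 5.2). El-Alem's scheme can behave like a floor proportional to $j$, so it just misses this condition.

4. **Smoothness does not exclude saddles.** For each of the rules in item 1, including the monotonic rule, there is a $C^\infty$ problem with a strict saddle among the limit points. This holds although good steps enlarge the radius (Theorem 5.3).

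One mechanism lies behind these results. The algorithm can create infeasibility while the parameter is low and remove it while the parameter is high. One such cycle can raise $f$ by an amount of order $1/\mu_j$. When the parameter is large, this is possible only near second-order points. Hence $f$ can climb only through an interval of critical values, and Sard's theorem decides whether such an interval can exist.

Sections 1.1 and 1.2 review earlier work. Section 2 describes the algorithm, and Section 3 lists the assumptions. Section 4 proves the convergence theorems, Section 5 constructs the counterexamples, and Section 6 concludes. Norms are Euclidean unless indicated, and a subscript $k$ denotes evaluation at $x_k$.

### 1.1 Convergence Theories

Without constraints, every limit point of a trust-region method with exact Hessians is a second-order point, provided that the steps exploit negative curvature and very successful steps enlarge the radius. See Section 6.6 of Ref. 3.

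For (EQ) with an augmented Lagrangian merit function, the classical global results concern a subsequence. This is so for Powell and Yuan (Ref. 4) and Dennis, El-Alem, and Maciel (Ref. 5) at first order, and for El-Alem (Ref. 1) and Dennis and Vicente (Ref. 6) at second order. These proofs bound the penalty parameter under the supposition that an optimality measure stays away from zero. They give no bound on it in a run that does approach optimality.

More recent work gives second-order complexity bounds for other algorithms. Goyens, Eftekhari, and Boumal (Ref. 7) minimize Fletcher's function with a sufficiently large parameter. Dimou and O'Neill (Ref. 8) use cubic models, correction steps, and an $\ell_1$ merit function with a nondecreasing parameter. Neither paper treats a parameter that is lowered infinitely often.

Our tools have precedents. Passing from $\liminf$ to $\lim$ by bounding the length of an excursion is Thomas's argument; see Section 6.4 of Ref. 3. The use of Sard's theorem to control a perturbed descent process is familiar from stochastic approximation (Ref. 9). The Łojasiewicz length argument follows Absil, Mahony, and Andrews (Ref. 10).

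Functions with an interval of critical values go back to Whitney (Ref. 11), and we use a standard nested-cube construction; compare Ref. 12. Ríos-Zertuche (Ref. 13) used Whitney's idea to produce pathological subgradient sequences.

### 1.2 Lowering the Penalty Parameter

Chamberlain (Ref. 14) showed that line-search methods can cycle when the weights in an $\ell_1$ merit function are allowed to fall. Several safeguards have been proposed since.

El-Alem (Ref. 2) keeps the parameter above the minimum of its recent values. Gomes, Maciel, and Martínez (Ref. 15) allow relative decreases that form a summable sequence. Curtis and Nocedal (Ref. 16) accept a step if it is acceptable for some parameter in an interval. These are sufficient conditions for convergence. We know of no earlier necessary and sufficient condition on the decreases.

## 2 Trust-Region Algorithm

Apart from the wider choice of penalty rules in Section 2.3, this is the algorithm analyzed in Ref. 1.

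### 2.1 Computing the Trial Steps

At a point $x$ with radius $\Delta$, the trial step is $s=s^n+Zv$. The normal component $s^n$ lies in the range of $\nabla h$ and minimizes $\|h+\nabla h^Ts^n\|$ subject to $\|s^n\|\le\Delta$. With

$$\hat g=Z^T(\nabla f+Bs^n),\qquad H=Z^TBZ,$$

the vector $v$ minimizes $\hat g^Tv+\frac12v^THv$ subject to $\|v\|\le\Delta$. The normal and tangential predicted decreases are

$$N=\|h\|^2-\|h+\nabla h^Ts\|^2,\qquad T=-\hat g^Tv-\tfrac12v^THv.$$

### 2.2 Testing the Steps

The merit function is Fletcher's function

$$\Phi(x,r)=L(x)+r\|h(x)\|^2,\qquad L(x)=\ell(x,\lambda(x)).$$

Put $\delta\lambda=\lambda(x+s)-\lambda(x)$ and

$$X=g^Ts+\tfrac12s^TBZv+\delta\lambda^T\big(h+\tfrac12\nabla h^Ts\big).$$

The actual and predicted reductions are

$$A=\Phi(x,r)-\Phi(x+s,r),\qquad P=-X+rN.$$

Fix $\eta\in(0,1)$, $\Delta_\star>0$, and $0<a_1\le a_2<1/\sqrt2$. If $A\ge\eta P$, the step is accepted and the next radius is taken in $[\Delta,\Delta_\star]$. Otherwise a new trial step is computed at $x$, with a radius in $[a_1\|s\|,a_2\|s\|]$.

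The index $k$ counts accepted steps. Thus $\Delta_k$, $r_k$, and $P_k$ refer to the step accepted at $x_k$.

### 2.3 Updating the Penalty Parameter

Fix $\rho>0$. Iteration $k$ begins with a *base value* $\beta_k\ge1$, where $\beta_0=1$. For each trial step of that iteration, with $\beta=\beta_k$, set

$$r=\beta\quad\text{if }2X\le\beta N,\qquad\qquad r=2X/N+\rho\quad\text{otherwise}.\tag{1}$$

In the second case we call the trial step *forced*, and then $r>\beta+\rho$. In both cases

$$P\ge\tfrac12rN.\tag{2}$$

An iteration is forced if its accepted step is forced. Let $J_k$ be the number of forced iterations among $0,\dots,k$. It remains to choose $\beta_{k+1}$.

**Scheme 2.1 (Window rule, Refs. 1-2).** Given an integer $W\ge1$, and with $r_i=1$ for $i<0$, set

$$\beta_{k+1}=\min\Big\{\rho+\min_{0\le i<W}r_{k-i},\ \max_{0\le i<W}r_{k-i}\Big\}.$$

**Scheme 2.2 (Floor rules).** Given $1\le\mu_0\le\mu_1\le\dots\le\infty$, choose

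$$\min\{r_k,\mu_{J_k}\}\le\beta_{k+1}\le r_k.$$

The *reset rule* always takes the left endpoint.

Both $W=1$ and $\mu_j\equiv\infty$ give the monotonic rule $\beta_{k+1}=r_k$.

We call iteration $k$ a *rise* if $\beta_{k+1}>r_k$. A rule is *admissible* if it has the following two properties.

**(P1)** $1\le\beta_{k+1}\le r_k+\rho$. Moreover, there is an integer $W$ such that $k$ can be a rise only if one of the iterations $k-W+1,\dots,k$ is forced.

**(P2)** There is a nondecreasing sequence $\omega_j\to\infty$, with $\omega_0=1$ and depending only on the rule, such that $\beta_{k+1}\ge\omega_{J_k}$.

**Lemma 2.1.** The window rule is admissible, and its base values are nondecreasing. A floor rule is admissible if $\mu_j\to\infty$.

*Proof.* For the window rule, $r_k\ge\beta_k$, and $\beta_k$ is at least the minimum of the preceding window. Hence the window minimum is nondecreasing. The new window maximum is at least $r_k$, so $\beta_{k+1}\ge\beta_k$.

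Clearly $\beta_{k+1}\le r_k+\rho$. If the window contains no forced iteration, its maximum is $\beta_k=r_k$. This gives (P1).

If $k$ is forced, then $r_k,\dots,r_{k+W-1}\ge\beta_k$ and $r_k>\beta_k+\rho$. Thus $\beta_{k+W}\ge\beta_k+\rho$, and (P2) holds with $\omega_j=1+\rho\lfloor(j-1)/W\rfloor$ for $j\ge1$.

A floor rule has no rises. By induction it satisfies (P2) with $\omega_j=\min\{\omega_{j-1}+\rho,\mu_j\}$, which tends to infinity if $\mu_j$ does. □

### 2.4 Summary of the Algorithm

**Algorithm 2.1.** Choose $x_0$ and an initial radius in $(0,\Delta_\star]$. For $k=0,1,\dots$:

*Step 1.* Stop if $x_k$ is a second-order point.

*Step 2.* Compute a trial step $s$, and compute $r$ from (1).

*Step 3.* If $A<\eta P$, discard $s$ and $r$, reduce the radius, and return to Step 2.

*Step 4.* Set $x_{k+1}=x_k+s$ and $r_k=r$. Choose the next radius and $\beta_{k+1}$.

## 3 Assumptions

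Let $\Omega$ be an open convex set containing all iterates and trial points. As in Ref. 1, we assume the following.

**(A1)** $f$ and $h$ have Lipschitz continuous second derivatives on $\Omega$.

**(A2)** $\nabla h$ has full column rank, and $(\nabla h^T\nabla h)^{-1}$ is bounded on $\Omega$.

**(A3)** $f$, $h$, and their first and second derivatives are bounded on $\Omega$.

Then $\lambda$, $g$, $L$, and $\chi$ are bounded and Lipschitz continuous. By *bounded iterates* we mean that $\{x_k\}$ lies in a compact subset of $\Omega$. This is assumed only where stated.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the problem and the fixed parameters, but not on $k$, $\beta$, $r$, or $\Delta$.

The standard Cauchy and negative-curvature estimates (Ref. 3, Chapter 6) give

$$\|s^n\|\le\min\{\Delta,C\|h\|\},\qquad\|s\|\le\sqrt2\Delta,\qquad N\ge c\|h\|\min\{\|h\|,\Delta\},\tag{3}$$

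$$T\ge c\|\hat g\|\min\{\|\hat g\|,\Delta\},\qquad T\ge c\nu\Delta^2.\tag{4}$$

In particular, $\big|\|\hat g\|-\|g\|\big|\le C\|h\|$. Section 4 uses only (3), (4), and the fact that $s^n$ lies in the range of $\nabla h$. It therefore covers inexact steps with these properties. The counterexamples use exact steps.

## 4 Convergence Results

Throughout this section, (A1)-(A3) hold, the rule is admissible, and the algorithm does not stop at Step 1.

### 4.1 Intermediate Results

The first four lemmas concern a single trial step.

**Lemma 4.1.** Every trial step satisfies

$$|X+T|\le C\Delta\|h\|,\qquad |A-P|\le Cr(\|s\|+\chi)\|s\|^2.\tag{5}$$

*Proof.* Since $g^Ts^n=0$,

$$X+T=-\tfrac12(s^n)^TBZv+\delta\lambda^T\big(h+\tfrac12\nabla h^Ts^n\big).$$

The first inequality follows from (3) and $\|\delta\lambda\|\le C\|s\|$.

Taylor expansion of $L(x+s)=\ell(x+s,\lambda(x))+\delta\lambda^Th(x+s)$ gives

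$$L(x+s)-L(x)=X+\tfrac12(s^n)^T(Bs+\nabla h\,\delta\lambda)+O(\|s\|^3).$$

Also $Bs+\nabla h\,\delta\lambda=g(x+s)-g(x)+O(\|s\|^2)$. Write $s^n=\nabla h(x)w$, where $\|w\|\le C\|s\|$. Because $\nabla h^Tg=0$ at both $x$ and $x+s$,

$$(s^n)^T\big(g(x+s)-g(x)\big)=w^T\big(\nabla h(x)-\nabla h(x+s)\big)^Tg(x+s)=O\big(\|s\|^2(\|g\|+\|s\|)\big).$$

Finally, $\|h(x+s)\|^2-\|h+\nabla h^Ts\|^2=O(\|h\|\|s\|^2+\|s\|^4)$. These estimates and $r\ge1$ give the second inequality. □

The next lemma shows that a large parameter can be forced only where the second-order conditions nearly hold.

**Lemma 4.2.** At a forced trial step, $N>0$, so that (1) is well defined. Moreover,

$$\|h\|+\nu\le C/r,\qquad\|g\|\le C/\sqrt r.$$

*Proof.* Here $X>0$, so (5) gives $T<C\Delta\|h\|$. Thus $h\ne0$ and $N>0$. By (1), (3), and (5),

$$r-\rho\le C\Delta/\min\{\|h\|,\Delta\}.$$

If $\|h\|\ge\Delta$, then $r\le C$, and the claims follow from boundedness.

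Otherwise $\|h\|\le C\Delta/r$, and hence $T\le C\Delta^2/r$. Now (4) gives $\nu\le C/r$ and $\|\hat g\|\le C\Delta/\sqrt r$. The bound on $g$ follows. □

**Lemma 4.3.** For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following properties.

(a) If $\chi+\beta\|h\|^2\ge\varepsilon$, then $P\ge c_\varepsilon\Delta$.

(b) If $\nu\ge\varepsilon$, then $P\ge c_\varepsilon\Delta\,(\Delta+\|g\|+\sqrt r\|h\|)$.

*Proof.* By (5),

$$P\ge T-C\Delta\|h\|.\tag{6}$$

(a) Let $\delta>0$ be small. If $\beta\|h\|^2\ge\delta^2$, then (2) and (3) give $P\ge c\min\{\delta^2,\delta\Delta\}$. This suffices, since $\Delta\le\Delta_\star$.

Otherwise $\|h\|<\delta$ and, for small $\delta$, $\|\hat g\|\ge\varepsilon/2$. Then (4) and (6) give

$$P\ge\big(c\varepsilon\min\{\varepsilon/\Delta_\star,1\}-C\delta\big)\Delta.$$

Choose $\delta$ so that the coefficient is positive.

(b) By (2) and (3), $\Delta\|h\|\le CP$ if $\|h\|\ge\Delta$, and $\|h\|\le C\sqrt P$ otherwise. Hence (4) and (6) give

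$$c\varepsilon\Delta^2\le T\le C(P+\Delta\sqrt P).$$

It follows that $\Delta^2\le C_\varepsilon P$ and $T\le C_\varepsilon P$.

For $t\ge0$ we have $t\Delta\le t\min\{t,\Delta\}+\Delta^2$. When $t=\|\hat g\|$, the first term on the right is at most $CT$. When $t=\sqrt r\|h\|$, it is at most $r\|h\|\min\{\|h\|,\Delta\}\le CP$. Since $\|g\|\le\|\hat g\|+C\|h\|$, the claim follows. □

**Lemma 4.4.** Given $\varepsilon>0$ and $R\ge1$, there is $\varepsilon'>0$ such that a trial step with $\beta\le R$ and $\|s\|\le\varepsilon'$ is accepted in each of these cases:

(a) $\chi\ge\varepsilon$;

(b) $\nu\ge\varepsilon$ and $\chi\le\varepsilon'$.

*Proof.* In both cases, Lemma 4.2 gives $r\le\max\{R,C_\varepsilon\}$. By Lemmas 4.1 and 4.3, $|A-P|/P$ is $O(\|s\|)$ in case (a) and $O(\|s\|+\chi)$ in case (b). □

Consequently, the inner loop is finite at every point that is not a second-order point, and $P>0$ there. Moreover, if $\beta_k\le R$ and (a) or (b) holds at $x_k$, then

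$$\Delta_k\ge\min\{\Delta_{k-1},a_1\varepsilon'\}.\tag{7}$$

**Lemma 4.5.** Suppose none of the iterations $k+1,\dots,k'$ is forced. Then at most $W$ of the iterations $k,\dots,k'$ are rises, and

$$r_i\|h_{i+1}\|^2\le(1+\rho)^W\Big(\Phi(x_k,r_k)-\inf_\Omega L\Big),\qquad k\le i\le k'.$$

*Proof.* The count follows from (P1). Let $V_i=\Phi(x_i,r_i)-\inf L$. Acceptance gives

$$r_i\|h_{i+1}\|^2\le\Phi(x_{i+1},r_i)-\inf L\le V_i.$$

For $i<k'$ we have $r_{i+1}=\beta_{i+1}$, so $V_{i+1}\le\max\{1,\beta_{i+1}/r_i\}V_i$. This factor equals one except at a rise, where it is at most $1+\rho$. □

We now follow the quantity $E_k=\Phi(x_k,\beta_k)$, which is bounded below. The acceptance test gives

$$E_{k+1}\le E_k-\eta P_k+(r_k-\beta_k)\|h_k\|^2+(\beta_{k+1}-r_k)_+\|h_{k+1}\|^2.\tag{8}$$

**Lemma 4.6.** Suppose there are infinitely many forced iterations $k_1<k_2<\cdots$. Then $h_k\to0$, and

$$\chi_{k_j}+\nu_{k_j}+\beta_{k_j}\|h_{k_j}\|^2\to0.\tag{9}$$

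There are also numbers $I_j\ge0$ with $I_j\to0$ such that

$$E_{k'}\le E_k-\eta\sum_{i=k}^{k'-1}P_i+I_j\qquad\text{for }k_j\le k\le k'\le k_{j+1}.\tag{10}$$

For a floor rule with $\sum1/\mu_j<\infty$, we have $\sum I_j<\infty$.

*Proof.* By (P2), $r_k\ge\beta_k\to\infty$. Lemma 4.2 gives (9), and it shows that $\Phi(x_{k_j},r_{k_j})$ is bounded. Lemma 4.5 then gives $\|h_{i+1}\|^2\le C/r_i$ for all $i\ge k_1$. Thus $h_k\to0$.

Let $I_j$ be the sum of the last two terms of (8) over $k_j\le k<k_{j+1}$. Then (10) holds. The first of these terms is nonzero only at $k_j$, where Lemma 4.2 gives

$$(r_{k_j}-\beta_{k_j})\|h_{k_j}\|^2\le C\,\frac{r_{k_j}-\beta_{k_j}}{r_{k_j}^2}\le C\Big(\frac1{\beta_{k_j}}-\frac1{r_{k_j}}\Big).\tag{11}$$

The second is nonzero at most $W$ times, and each time it is at most $C\rho/\omega_{j-1}$. Hence $I_j\to0$.

A floor rule has no rises, and $\beta_{k_{j+1}}\ge\min\{r_{k_j},\mu_j\}$. Therefore

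$$\frac1{\beta_{k_{j+1}}}\le\frac1{r_{k_j}}+\frac1{\mu_j}.$$

Summing (11) gives $\sum I_j\le C(1+\sum1/\mu_j)$. □

**Lemma 4.7.** Suppose either that finitely many iterations are forced, or that infinitely many are forced and $\{E_{k_j}\}$ converges. Then there is a number $f_\star$ such that

$$E_k\to f_\star,\qquad f_k\to f_\star,\qquad\chi_k\to0,\qquad\beta_k\|h_k\|^2\to0.\tag{12}$$

*Proof.* Put $\hat\chi_k=\chi_k+\beta_k\|h_k\|^2=\chi_k+E_k-L_k$. We first show that $E_k$ converges and that there are indices $k_j\to\infty$ with

$$\hat\chi_{k_j}\to0,\qquad S_j:=\sum_{k_j\le i<k_{j+1}}P_i\to0.$$

In the second case of the lemma, use the forced iterations. Inequality (10) gives $\eta S_j\le E_{k_j}-E_{k_{j+1}}+I_j$. It also gives

$$E_{k_{j+1}}-I_j\le E_k\le E_{k_j}+I_j\qquad\text{for }k_j\le k\le k_{j+1}.$$

Together with (9), this proves the assertion.

In the first case, eventually $r_k=\beta_k$ and this sequence is nonincreasing. By (8), $E_k$ converges and $\sum P_k<\infty$. If $\liminf\chi_k>0$, then (7) and Lemma 4.3(a) would bound $P_k$ away from zero. So we can choose $k_j$ with $\chi_{k_j}\to0$. Since $\beta_k$ is bounded, the assertion follows again.

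Now fix $\varepsilon>0$, and suppose that $\hat\chi_k\ge2\varepsilon$ with $k_j\le k<k_{j+1}$ and $j$ large. Let $k'\le k_{j+1}$ be the first later index with $\hat\chi_{k'}<\varepsilon$. Lemma 4.3(a) gives $\|x_{k'}-x_k\|\le C_\varepsilon S_j$. Since $\chi$ and $L$ are Lipschitz continuous,

$$\varepsilon\le\hat\chi_k-\hat\chi_{k'}\le C_\varepsilon S_j+|E_k-E_{k'}|.$$

This is impossible for large $j$. Hence $\hat\chi_k\to0$, and then $E_k-f_k\to0$. □

### 4.2 Main Results

The first theorem extends the subsequence result of Ref. 1 to all admissible rules. It does not require a continuous choice of $Z$.

**Theorem 4.1.** Assume (A1)-(A3) and an admissible rule. Then $h_k\to0$ and $\liminf(\chi_k+\nu_k)=0$.

*Proof.* If infinitely many iterations are forced, apply Lemma 4.6. Otherwise $\beta_k$ is bounded, $\sum P_k<\infty$, and $\chi_k\to0$ by Lemma 4.7. If $\liminf\nu_k>0$, then (7) and Lemma 4.3(b) would bound $P_k$ away from zero. □

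The next theorem uses Bates's form of Sard's theorem (Ref. 17): for $d\ge2$, the critical values of a $C^{d-1,1}$ function on $\mathbb R^d$ form a null set. For $d=1$, the same is true of every $C^1$ function.

**Theorem 4.2.** Assume (A1)-(A3). Then (12) holds, and in particular $\chi_k\to0$, under either of the following conditions.

(i) The rule is a floor rule with $\sum1/\mu_j<\infty$. This includes the monotonic rule.

(ii) The rule is admissible, the iterates are bounded, and the set of values of $f$ at second-order points in $\Omega$ contains no interval of positive length.

The condition on the values of $f$ in (ii) holds if $f$ and $h$ are locally of class $C^{d-1,1}$. In particular, it always holds when $d\le3$.

*Proof.* By Lemma 4.7, we may assume that infinitely many iterations are forced. We must show that $e_j=E_{k_j}$ converges. By (10),

$$e_{j+1}\le e_j+I_j.$$

Under (i), $\sum I_j<\infty$ and $e_j$ is bounded below, so $e_j$ converges.

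Under (ii), (9) shows that $e_j-f(x_{k_j})\to0$, so $e_j$ is bounded. Suppose that $\liminf e_j<t<\limsup e_j$. For infinitely many $j$,

$$e_j<t\le e_{j+1}\le e_j+I_j.$$

Along these indices, $f(x_{k_j})\to t$. A further subsequence of $x_{k_j}$ converges in $\Omega$, and by (9) its limit is a second-order point with value $t$. Since $t$ is an arbitrary point of an open interval, this contradicts (ii).

For the last statement, cover the feasible set by countably many charts given by the implicit function theorem. In each chart, $f$ is a $C^{d-1,1}$ function of $d$ variables, and first-order points are its critical points. Apply Bates's theorem. For $d\le3$, the required regularity follows from (A1). □

We say that the *Łojasiewicz inequality* holds at a first-order point $x_\star$ if, for some $\theta\in[\frac12,1)$,

$$|f(y)-f(x_\star)|^\theta\le C\|g(y)\|\qquad\text{for all feasible }y\text{ near }x_\star.\tag{13}$$

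Under (A1)-(A2), it holds at every first-order point if $f$ and $h$ are analytic, or if they are semialgebraic. Indeed, in a chart $f$ is then an analytic or a $C^1$ semialgebraic function, and such functions satisfy the Łojasiewicz gradient inequality (Ref. 18).

**Theorem 4.3.** Assume (A1)-(A3), an admissible rule, and bounded iterates. Suppose that (13) holds at every first-order point in $\Omega$, as it does for analytic or semialgebraic data. Then every limit point of $\{x_k\}$ is a second-order point, and $\chi_k+\nu_k\to0$.

*Proof.* By (13), $f$ is locally constant on the set of first-order points. It therefore takes countably many values on that set, and Theorem 4.2(ii) gives (12).

Let $x_\star$ be a limit point. Then $\chi(x_\star)=0$ and $f(x_\star)=f_\star$. Suppose that $\nu(x_\star)>0$. Choose a small ball $U$ about $x_\star$ on which $\nu\ge\varepsilon>0$. We show that the iterates are eventually trapped in $U$.

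*An inequality that is uniform in the parameter.* By (A2), each $x\in U$ has a feasible point $y$ with $\|x-y\|\le C\|h(x)\|$. Then

$$L(x)-f(y)=\ell(x,\lambda(x))-\ell(y,\lambda(x))=O(\chi(x)^2),\qquad\|g(y)\|\le C\chi(x).$$

Since $\theta\ge\frac12$, (13) gives $|L(x)-f_\star|^\theta\le C\chi(x)$ on $U$.

Put $t_k=E_k-f_\star$. For large $k$ we have $\beta_k\|h_k\|^2\le1$. Hence, if $x_k\in U$,

$$|t_k|^\theta\le C\big(\|g_k\|+\sqrt{\beta_k}\|h_k\|\big).\tag{14}$$

*The length of one step.* For large $k$, no iteration with $x_k\in U$ is forced. This is trivial if finitely many iterations are forced, and otherwise it follows from (9).

Put $t_k'=\Phi(x_{k+1},r_k)-f_\star$. For large $k$ with $x_k\in U$, Lemma 4.3(b) and (14) give

$$\delta_k:=t_k-t_k'\ge c\Delta_k\big(\Delta_k+|t_k|^\theta\big).\tag{15}$$

Along these indices $t_k'\to0$, because $t_{k+1}-\rho\|h_{k+1}\|^2\le t_k'\le t_k$.

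Let $\Psi(t)=\operatorname{sign}(t)|t|^{1-\theta}$. Then

$$\Psi(t_k)-\Psi(t_k')=(1-\theta)\int_{t_k'}^{t_k}|t|^{-\theta}dt\ge\frac{(1-\theta)\delta_k}{(|t_k|+\delta_k)^\theta}.$$

If $\delta_k\le|t_k|$, the right side is at least $c\delta_k/|t_k|^\theta$. Otherwise it is at least $c\delta_k^{1-\theta}\ge c\sqrt{\delta_k}$. In both cases (15) yields

$$\|s_k\|\le C\big(\Psi(t_k)-\Psi(t_k')\big).\tag{16}$$

*The length of a stay in $U$.* Suppose that $x_k,\dots,x_{k'}\in U$, with $k$ large. We have $t_{i+1}\le t_i'$ unless $i$ is a rise. By Lemma 4.5, at most $W$ of these iterations are rises. Summing (16) gives

$$\sum_{i=k}^{k'}\|s_i\|\le C(2W+2)\max_{k\le i\le k'}\max\{|\Psi(t_i)|,|\Psi(t_i')|\}.$$

The right side tends to zero as $k\to\infty$, uniformly in $k'$. If $k$ is large and $x_k$ is close to $x_\star$, the iterates therefore never leave $U$ again. Then $\liminf\nu_k\ge\varepsilon$, contrary to Theorem 4.1.

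Thus every limit point is a second-order point. Compactness gives $\chi_k+\nu_k\to0$. □

## 5 Sharpness of the Results

Rescaling $x$ and the radii by a common factor does not change the algorithm. We therefore take $\Delta_\star=1$, and we start every run with radius one. The constants $\rho$, $\eta$, $a_1$, and $a_2$ are arbitrary.

### 5.1 A Three-Step Cycle

All our examples have $m=1$, $x=(u,y)\in\mathbb R^d\times\mathbb R$, and

$$h(u,y)=y-\varphi(u),\qquad f(u,y)=F(u)-\Lambda(u)h(u,y).\tag{17}$$

Since $\|\nabla h\|\ge1$, assumption (A2) holds.

Call $u$ *flat* if $\nabla\varphi$, $\nabla\Lambda$, and $\nabla^2\Lambda$ vanish at $u$. If $u$ is flat, then at $(u,y)$

$$\nabla h=(0,1),\quad\lambda=\Lambda(u),\quad L=F(u),\quad g=(\nabla F(u),0),\quad B=\operatorname{diag}(\nabla^2F(u),0).$$

Say that $u$ *points to* $u^+$ if $\nabla^2F(u)$ is positive definite, Newton's method for $F$ maps $u$ to $u^+$, and $0<\|u^+-u\|\le1$. The *decrement* at $u$ is $\frac12\nabla F^T(\nabla^2F)^{-1}\nabla F$.

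Suppose that $u$ points to $u^+$, both points are flat, $|h|\le1$, and $\Delta=1$. Then the trial point is $(u^+,\varphi(u))$, and $T$ is the decrement. Writing $h^+=\varphi(u)-\varphi(u^+)$, we have

$$N=h^2,\qquad X=-T+\tfrac12\big(\Lambda(u^+)-\Lambda(u)\big)h,\qquad A=F(u)-F(u^+)+r\big(h^2-(h^+)^2\big).\tag{18}$$

**Lemma 5.1.** Let $\kappa>0$, $0<\delta\le1$, and $\tau=\kappa\delta/8$. Let $u^0,u^1,u^2,u^3$ be flat points. Suppose that $u^i$ points to $u^{i+1}$ with decrement at most $\tau/2$, for $i=0,1,2$, and that

$$\varphi(u^1)=\delta,\qquad\varphi(u^0)=\varphi(u^2)=\varphi(u^3)=0,\qquad\Lambda(u^1)=\Lambda(u^2)=\Lambda(u^3)-\kappa,$$

$$F(u^1)=F(u^0)-\tau,\qquad F(u^2)=F(u^0)-2\tau,\qquad F(u^3)\le F(u^0)+\tau.$$

Let $x_k=(u^0,0)$, with radius one, and suppose that $\beta_k,\beta_{k+1},\beta_{k+2}\le\kappa/(16\delta)$. Then the next three trial steps are accepted, only the third is forced, and $x_{k+3}=(u^3,0)$.

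*Proof.* Each base value $\beta$ satisfies $\beta\delta^2\le\tau/2$. The successive values of $h$ are $0,-\delta,\delta,0$. We use (18) at each step.

At the first step, $X=-T$, so the step is not forced. We have $P=T\le\tau/2\le\tau-\beta\delta^2=A$.

At the second step, again $X=-T$. We have $P=T+\beta\delta^2\le\tau=A$.

At the third step, $X=4\tau-T\ge7\tau/2$. Hence $2X>\beta N$, and the step is forced. Whatever the resulting value of $r$,

$$A-P=F(u^2)-F(u^3)+X\ge-3\tau+7\tau/2>0.$$

Thus $A\ge P$ at all three steps, and the radius remains one. □

**Theorem 5.1.** For the reset rule with bounded floors, there is a polynomial problem with $n=2$ and $m=1$, satisfying (A1)-(A3), on which the iterates cycle through three points. None of them is a first-order point.

*Proof.* Let $\mu=\sup\mu_j$, $\kappa=1$, $\delta=1/(16\mu)$, and $\tau=\delta/8$. Take $u^0=u^3=0$, $u^1=\frac12$, and $u^2=1$.

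By Hermite interpolation, choose polynomials $F$, $\varphi$, and $\Lambda$ for which these points are flat, $\varphi$ has the values in Lemma 5.1, and $\Lambda(u^0)=1$, $\Lambda(u^1)=\Lambda(u^2)=0$. For $i=0,1,2$, require also that

$$F(u^i)=-i\tau,\qquad F'(u^i)=\tau(u^i-u^{i+1}),\qquad F''(u^i)=\tau.$$

Every base value is at most $\mu$. Starting from $(0,0)$, Lemma 5.1 therefore applies forever. At each iterate $g\ne0$. Take $\Omega$ to be a large disk. □

### 5.2 Nonstationary Limit Points

**Theorem 5.2.** Use either the window rule with $W\ge2$ or the reset rule with $\sum1/\mu_j=\infty$.

(a) There is a $C^\infty$ problem with $n=2$ and $m=1$, satisfying (A1)-(A3), on which the iterates are unbounded and $\limsup\|g_k\|>0$.

(b) For every $d\ge4$ and $\alpha\in(0,1)$, there is a $C^{d-1,\alpha}$ problem with $n=d+1$ and $m=1$, satisfying (A1)-(A3), on which the iterates are bounded and have a feasible limit point with $g\ne0$.

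In both examples, every trial step is accepted, and every number in $[0,1]$ is a limit point of $\{f_k\}$.

*Proof.* We repeat the cycle of Lemma 5.1 so that $f$ climbs from $0$ to $1$. One further step, taken from a nonstationary point, returns $f$ to $0$. The climb then starts again.

*The heights.* Let $b_j=1+4j\rho$ for the window rule and $b_j=\mu_{j-1}$ for the reset rule. Then $b_j$ is nondecreasing and $\sum1/b_j=\infty$.

We claim that $\sum1/(j+128b_j)=\infty$. Put $q_i=2^i/b_{2^i}$. Cauchy's condensation test gives $\sum q_i=\infty$. Hence $\sum q_i/(q_i+128)=\infty$, and the same test proves the claim.

Let $M=2^d$, with $d=1$ in part (a). Let $\tau_j=M^{-l_j}$ be the largest power of $M$ not exceeding $1/(j+128b_j)$. Put $\delta_j=8\tau_j$. Then

$$\tau_j\downarrow0,\qquad\sum\tau_j=\infty,\qquad b_j\le1/(16\delta_j).$$

Set $t_1=0$. Set $t_{j+1}=t_j+\tau_j$ if this number is less than one. Otherwise set $t_{j+1}=0$, and call $j$ *terminal*.

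Each $t_j$ is a multiple of $\tau_j$, so $t_j+\tau_j=1$ at a terminal index. There are infinitely many terminal indices, and $\{t_j\}$ accumulates at every point of $[0,1]$.

The pairs $(l_j,t_j)$ are distinct. Indeed, the indices with $l_j=l$ are consecutive and smaller than $M^l$, and along them $t_j$ advances by $M^{-l}$ modulo one.

*The itinerary.* We shall construct flat points that are visited in the order $u_j^0,u_j^1,u_j^2$, then $z_j$ if $j$ is terminal, then $u_{j+1}^0$. They will have the following properties.

- Each point points to its successor.
- $F(u_j^i)=t_j-i\tau_j$, and the decrement at $u_j^i$ is at most $\tau_j/2$.
- $F(z_j)\le1$, and the decrement at $z_j$ is at most $F(z_j)$.
- $\varphi(u_j^1)=\delta_j$, and $\varphi=0$ at the other points.
- $\Lambda=0$ at $u_j^1$ and $u_j^2$, and $\Lambda=1$ at $u_j^0$ and $z_j$.

Given these properties, the run from $(u_1^0,0)$ follows the itinerary. To see this, we argue by induction on the steps.

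For the reset rule, exactly $j-1$ iterations have been forced before cycle $j$. The base values in that cycle are therefore at most $b_j$.

For the window rule, no two consecutive iterations have been forced. Since $W\ge2$,

$$\beta_{k+1}\le\min\{r_k,r_{k-1}\}+\rho\le\beta_k+\rho.$$

Cycle $j$ occurs before iteration $4j$, so again its base values are at most $b_j$.

Lemma 5.1 thus applies to cycle $j$, with $\kappa=1$. The step from $z_j$ has $h=h^+=0$ and is not forced. It is accepted because $P=T\le F(z_j)=A$. Finally, $f(u_j^0,0)=t_j$.

*Construction for (a).* Place the points of the itinerary at consecutive integers. Near each, let $\varphi$ and $\Lambda$ be the prescribed constants, and let $F$ be quadratic. At $u_j^i$, take the prescribed value of $F$ and $F''=-F'=\tau_j$. At $z_j$, take $F=F''=-F'=1$.

Join these pieces using translates of one cutoff function. Every derivative of the resulting functions is bounded. Take $\Omega=\mathbb R\times(-1,1)$. Since $\|g\|=1$ at each $(z_j,0)$, this proves (a).

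*Construction for (b).* Choose $\sigma<\frac12$ so that

$$M\sigma^{d-1+\alpha}>1.\tag{19}$$

This is possible because $M2^{-(d-1+\alpha)}=2^{1-\alpha}>1$.

The cube of level zero is $[0,1]^d$. Divide each cube of level $l$ into $M$ congruent cells. At the center of each cell, place a closed cube of side $\sigma^{l+1}$. These are the children of the given cube, and they receive the digits $0,\dots,M-1$.

For a cube $Q$ of level $l$, let $t(Q)$ be the base-$M$ fraction formed by the digits of its successive ancestors and of $Q$ itself. This is a bijection from the cubes of level $l$ to the multiples of $M^{-l}$ in $[0,1)$.

For each cube $Q$ of level $l(Q)\ge1$, let $\xi_Q$ equal one on $Q$ and have support in the interior of its cell. Take all these functions to be rescaled translates of one smooth function. Define

$$F_0=\sum_Q\operatorname{digit}(Q)\,M^{-l(Q)}\xi_Q.$$

The center of $Q$ is a corner of each cell into which $Q$ is divided. Hence there is a ball $U_Q\subset Q$ about this center, of radius $c\sigma^{l(Q)}$, that misses the supports of the cutoffs of the children. The balls $U_Q$ are pairwise disjoint, and $F_0=t(Q)$ on $U_Q$.

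Let $Q_j$ be the cube of level $l_j$ with $t(Q_j)=t_j$. These cubes are distinct. With $e_1$ the first coordinate vector, put

$$u_j^i=\operatorname{center}(Q_j)+2ie_1\quad(i=0,1,2),\qquad\hat u=8e_1,\qquad z_j=\hat u+\tfrac32(u_{j+1}^0-\hat u).$$

The points $z_j$ lie in the box $K=[-4,-\frac52]\times[0,\frac32]^{d-1}$.

Let $D$ bound the distances between points of the itinerary. For the moment we allow steps of length up to $D$. Let $\zeta_j^i$ be a rescaled translate of a fixed cutoff, equal to one near $u_j^i$ and supported in $U_{Q_j}+2ie_1$. Write $u_j^3$ for the successor of $u_j^2$. Define

$$F(u)=\sum_{i=0}^2F_0(u-2ie_1)+\sum_{j}\sum_{i=0}^2\zeta_j^i(u)\Big[-i\tau_j+\frac{\tau_j}{2D^2}\big(\|u-u_j^{i+1}\|^2-\|u_j^i-u_j^{i+1}\|^2\big)\Big]+c_0\zeta(u)\|u-\hat u\|^4,$$

$$\varphi(u)=\sum_j\delta_j\zeta_j^1(u).$$

Here $\zeta$ is a cutoff equal to one near $K$ and supported in $\{u_1<-1\}$. The constant $c_0>0$ is chosen so that $F\le1$ on $K$. Let $\Lambda$ be a smooth function of $u_1$, equal to one for $u_1\le\frac54$ and to zero for $u_1\ge\frac74$.

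The required properties at the points $u_j^i$ are immediate. Near $K$, the Hessian of $F=c_0\|u-\hat u\|^4$ is positive definite. Its Newton map is $u\mapsto\hat u+\frac23(u-\hat u)$, and its decrement is $\frac23F(u)$. So $z_j$ is mapped to $u_{j+1}^0$, as required.

It remains to check smoothness. In each of the sums above, the terms of level $l$ have disjoint supports. Their derivatives of order $p\le d$ are bounded by $CM^{-l}\sigma^{-pl}$. By interpolation, the sum of the terms of level $l$ has $C^{d-1,\alpha}$ norm at most

$$C\big(M\sigma^{d-1+\alpha}\big)^{-l}.$$

By (19), these bounds are summable. Thus $F$ and $\varphi$ are of class $C^{d-1,\alpha}$. Since $d\ge4$, assumptions (A1)-(A3) hold on any ball $\Omega$.

The points $(z_j,0)$ have a limit point in $K\times\{0\}$. It is feasible, and $\nabla F\ne0$ there. Finally, replace the functions $F(u),\varphi(u),\Lambda(u)$ by $F(Du),\varphi(Du),\Lambda(Du)$. This preserves values and decrements, and it makes all Newton steps have length at most one. □

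Theorems 4.2, 4.3, 5.1, and 5.2 combine as follows.

**Corollary 5.1.** Consider all runs of Algorithm 2.1 that do not stop and that satisfy (A1)-(A3).

(a) For the reset rule, $\chi_k\to0$ in every run if and only if $\sum1/\mu_j<\infty$.

(b) For the reset rule, all limit points of every bounded run on an analytic problem are second-order points if and only if $\mu_j\to\infty$.

(c) For the window rule with $W\ge2$, all limit points of every bounded run with $n-m=d$ are first-order points if and only if $d\le3$.

### 5.3 A Saddle Limit Point

A radius rule that never expands could be blamed for a saddle limit point. To rule out this explanation, we add a requirement.

**(R)** There is $a_3>1$ such that, after a step with $A\ge P$, the next radius is at least $\min\{\Delta_\star,a_3\Delta\}$.

We also assume that the algorithm is deterministic. That is, its remaining choices are fixed functions of the subproblem data, steps, and reductions computed so far.

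**Theorem 5.3.** For every deterministic version of Algorithm 2.1 with an admissible rule and with (R), there is a $C^\infty$ problem with $n=4$ and $m=1$, satisfying (A1)-(A3), on which the iterates are bounded and have a strict saddle as a limit point.

*Proof.* The run alternates between two kinds of stages. One uses Lemma 5.1 to make the parameter very large. In the other, the iterates pass close to a segment of saddles. The large parameter then causes every step with a component along the direction of negative curvature to be rejected.

*The initial functions.* Use (17) with $u=(a,b,w)$. Put

$$a_\star=9+\frac{a_3}{a_3-1},\qquad K=a_\star+2,\qquad\Omega=(-K-2,K+2)^4.$$

Choose smooth functions of one variable as follows.

- $0\le\Gamma\le1$, with $\Gamma=1$ on $[-1,1]$ and support in $(-2,2)$.
- $\psi(a)=a^2$ on $[-4,4]$, with support in $(-5,5)$.
- $\xi=1$ near $1$, with support in $(\frac34,\frac54)$.

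Let $b_i=2^{-i}$, $\varepsilon_i=2^{-i^2}$, and $\xi_i(b)=\xi(2^ib)$. The functions $\xi_i$ have disjoint supports. Let $G_i(a)$ equal $1$ for odd $i$, $K-a$ for $i\equiv0\pmod4$, and $K+a$ for $i\equiv2\pmod4$.

For a large $i_0\equiv3\pmod4$, begin with $\Lambda=0$ and

$$F=-\Gamma(a)w^2+\sum_{i\ge i_0}\varepsilon_i\xi_i(b)G_i(a),\qquad\varphi=w^2+\sum_{i\ge i_0,\ i\text{ even}}\varepsilon_i\xi_i(b)\psi(a).$$

These series converge in $C^p(\Omega)$ for every $p$. Stage $i$ of the run takes place in the hyperplane $b=b_i$. We shall modify the functions as the run proceeds.

*Even stages.* Let $i\equiv0\pmod4$ and $\varepsilon=\varepsilon_i$. The case $i\equiv2\pmod4$ is treated in the same way, with $a$ replaced by $-a$. Near $b=b_i$,

$$f=\varepsilon(K-a)-\Gamma(a)w^2,\qquad h=y-w^2-\varepsilon\psi(a).\tag{20}$$

The stage begins at $(-a_\star-\frac12,b_i,0,0)$. Suppose that all base values from then on are at least a number $R_i$, to be chosen. We show by induction that the iterates keep $b=b_i$ and $w=0$.

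At such a point, $\lambda=O(\varepsilon^2)$. Use the tangent basis consisting of the unit vector along $e_a+\varepsilon\psi'(a)e_y$, followed by $e_b$ and $e_w$. In this basis,

$$H=\operatorname{diag}\big(O(\varepsilon^3),\ 0,\ -2\Gamma(a)+O(\varepsilon^2)\big),\qquad\hat g=\big(-\varepsilon+O(\varepsilon^3),\ 0,\ 0\big).$$

A solution of the tangential subproblem satisfies

$$(H+\gamma I)v=-\hat g,\qquad H+\gamma I\succeq0,\qquad\gamma\ge0,\qquad\gamma(\Delta-\|v\|)=0.$$

Since $|v_1|\le1$, the first equation gives $v_1>0$ and $\gamma\ge\varepsilon/2$, provided that $i_0$ is large. Hence $\|v\|=\Delta$ and $v_2=0$. In particular, every trial point has $b=b_i$.

If $v_3\ne0$, then $\gamma=2\Gamma(a)+O(\varepsilon^2)$. Therefore

$$v_3\ne0\quad\Longrightarrow\quad|a|<2\ \text{ and }\ v_1\ge\varepsilon/3.\tag{21}$$

We may apply the lemmas of Section 4.1 to problem (20), with constants independent of the earlier stages. Since $\|g\|\ge\varepsilon/2$, Lemma 4.2 shows that no trial step is forced if $R_i$ is large. The stage starts with $h=0$, so Lemma 4.5 gives

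$$|h|\le CR_i^{-1/2}\tag{22}$$

at each of its iterates, including the endpoint of the step being considered if that step is accepted.

For a step from a point with $|a|<2$, we have exactly

$$h(x+s)=h+\nabla h^Ts-\varepsilon s_a^2-s_w^2.$$

If the step is accepted, (22) and $|h+\nabla h^Ts|\le|h|$ give $\varepsilon s_a^2\le2CR_i^{-1/2}$. Also $\|s^n\|\le|h|$. Choose $R_i$ so large that these bounds imply $v_1<\varepsilon/3$, and that the right side of (22) is at most $\varepsilon$. By (21), every accepted step then has $v_3=0$. This completes the induction.

Each accepted step has $v=(\Delta,0,0)$, so it increases $a$ by at least $\Delta/2$. The base values are bounded during the stage, since there are no forced iterations and at most $W$ rises. By (7), the radii are bounded away from zero. The iterates therefore reach $a\ge a_\star$ in finitely many steps. Because $\|s\|\le\sqrt2$, one of them has $|a|\le1$.

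For $a\ge5$, both functions in (20) are affine along the steps, so $A=P$ and $s_a=\Delta$. The first iterate in this region has $a<\frac{13}2$. By (R), the later steps with radius less than one have total $a$-length at most $a_3/(a_3-1)$. Thus radius one is reached while $a<a_\star-\frac52$.

Let $(\bar u,\bar y)$, with $\bar u=(\bar a,b_i,0)$, be the first iterate with $a\ge a_\star$. Then $\bar a<a_\star+1$, $\bar y=0$, and the radius is one. All earlier trial points of the stage have $a\le\bar a-1$.

Put $u'=(a_\star+\frac12,b_{i+1},0)$. Let $\zeta$ be a fixed cutoff, equal to one near $0$ and supported in $(-\frac12,\frac12)$. Add to $F$ the function

$$\varepsilon\,\zeta(a-\bar a)\,\xi_i(b)\Big[a-\bar a+\tfrac12\big(\|u-u'\|^2-\|\bar u-u'\|^2\big)\Big].\tag{23}$$

This vanishes near the earlier trial points, and it leaves $f$, $h$, and $\lambda$ unchanged at $(\bar u,0)$. So it does not alter the steps already taken.

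Now $\bar u$ points to $u'$ with decrement at most $\varepsilon/2$. The next step is accepted, since

$$A=\varepsilon(K-\bar a)-\varepsilon_{i+1}\ge\varepsilon/2\ge P.$$

*Odd stages.* Such a stage begins, with radius one and $y=0$, at $u'=(\pm(a_\star+\frac12),b_i,0)$. The sign is negative for $i\equiv3\pmod4$ and positive otherwise. The run itself starts at this point for $i=i_0$.

Choose $n_i\ge1$ with $\omega_{n_i}\ge R_{i+1}$. Choose $3n_i$ distinct points, the first being $u'$, on the line $b=b_i$, $w=0$, within distance $\frac14$ of $u'$. Surround them by small disjoint balls on which $\xi_i=1$. On these balls, $F=\varepsilon_i$, $\varphi=w^2$, and $\Lambda=0$.

Use the points, three at a time, as $u^0,u^1,u^2$ in Lemma 5.1. The point $u^3$ is the first point of the next triple. For the last triple, it is the starting point of stage $i+1$. In either case $u^3$ is flat and $\varphi(u^3)=\Lambda(u^3)=0$. Also $F(u^3)\le\varepsilon_i$, because $2K\varepsilon_{i+1}\le\varepsilon_i$ for large $i_0$.

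When the run reaches $u^0$ with base value $\beta_k$, choose a small $\kappa\le1$, and put

$$\delta=\frac{\kappa}{16(\beta_k+2\rho)},\qquad\tau=\frac{\kappa\delta}8.$$

Using cutoffs supported in the three balls, make the following additions.

- Add $-p\tau+\frac\tau2\big(\|u-u^{p+1}\|^2-\|u^p-u^{p+1}\|^2\big)$ to $F$ near $u^p$, for $p=0,1,2$.
- Add $\delta$ to $\varphi$ near $u^1$.
- Add $-\kappa$ to $\Lambda$ near $u^1$ and $u^2$.

These additions leave $f$, $h$, and $\lambda$ unchanged at $(u^0,0)$, so they do not alter earlier steps. By (P1), the base values in the cycle are at most $\beta_k+2\rho$. Hence Lemma 5.1 applies.

If this is the $l$-th cycle of the whole run, take $\kappa$ so small that the additions have $C^l$ norm at most $2^{-l}$. Each cycle contains one forced iteration. After $n_i$ cycles, (P2) ensures that all later base values are at least $R_{i+1}$, as the next stage requires.

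*The limit.* The additions (23) have $C^p$ norm $O(\varepsilon_i2^{ip})$. Together with the choice of $\kappa$, this shows that all the series converge in $C^p(\Omega)$ for every $p$. The final problem is therefore $C^\infty$ and satisfies (A1)-(A3). Its run is the one constructed above.

Every even stage contains an iterate with $|a|\le1$, $b=b_i$, $w=0$, and $y=O(\varepsilon_i)$. Hence some point $x_\star=(a,0,0,0)$ with $|a|\le1$ is a limit point.

All terms of the series vanish for $b\le0$, so their sums vanish to infinite order at $x_\star$. Thus $h(x_\star)=0$, $\nabla f(x_\star)=0$, and $B(x_\star)=-2e_we_w^T$. The vector $e_w$ is tangent to the feasible set at $x_\star$. Therefore $\chi(x_\star)=0$ and $\nu(x_\star)=2$. □

## 6 Concluding Remarks

Under (A1)-(A3), and for bounded iterates on analytic or semialgebraic problems, El-Alem's algorithm has only second-order limit points. This remains true if the parameter is lowered after every increase to a floor that diverges arbitrarily slowly, and the divergence cannot be dropped.

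Under the assumptions of Ref. 1 alone, the subsequence conclusion of that paper cannot be extended to all limit points. At first order, the obstruction is the failure of Sard's theorem. A floor such as $\mu_j=(j+1)^2$ removes it in every dimension. At second order, the obstruction is the growth of the parameter itself, and it is present even for the monotonic rule.

We have not shown that the iterates converge to a single point. The counterexamples are worst-case constructions with particular starting points. The full-rank assumption (A2) is used throughout, and we do not treat rank-deficient or inequality constraints.
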